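# Non-Gaussian Limit Laws of Momentum-Based Gradient Descent Ascent for Nonconvex-PL Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic minimax optimization, the Polyak-Lojasiewicz (PL) condition gives the same $\tilde O(\epsilon^{-3})$ sample complexity as strong concavity. We ask whether it also gives the same error distribution, and show that for the MSGDA algorithm of Huang et al. it does not. We derive the limit dynamics of MSGDA near a primal solution, allowing nonsmooth regularization. The dual iterate keeps travelling along the set of maximizers, and its velocity feeds noise back into both gradient estimators. For unregularized problems with nondegenerate noise, the rescaled primal error is asymptotically Gaussian if and only if the dual maximizer is unique. If the maximizers form an affine set of positive dimension, the error has polynomial tails, even with bounded noise and vanishing step sizes. We find the sharp worst-case tail exponent and exhibit exact Student $t$ limits. For concave duals with a bounded solution set and additive isotropic noise, we also identify the limit law of the dual iterate, which has an atom at every vertex.

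## 1 Introduction

Robust learning, adversarial training and AUC maximization lead to problems of the form

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^p}\ f(x,y)+\psi(x),\qquad f(x,y)=\mathbb E_\xi f(x,y;\xi).\tag{1}$$

Here $\psi$ is convex and possibly nonsmooth, $f$ may be nonconvex in $x$, and $f(x,\cdot)$ satisfies the PL inequality. Huang et al. (2025) solve (1) with MSGDA, a single-sample method built on the STORM estimator of Cutkosky and Orabona (2019). They prove a sample complexity of $\tilde O(\epsilon^{-3})$. Li and Huang (2026) reach this rate without knowing the problem constants, and Jiang et al. (2026) study the rates of STORM under several geometries.

Such bounds suggest that little changes when strong concavity is weakened to PL. There is, however, one structural difference: the dual maximizer need not be unique. Since all maximizers give the same primal gradient, it is natural to expect that this is harmless. We therefore ask:

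> *How does the dual iterate move among the maximizers, and can this motion be seen in the primal error?*

A count of scales suggests that it can. With step size $\eta$, the estimator of MSGDA has an error of order $\eta$, and it remembers this error for about $\eta^{-2}$ steps. Nothing opposes the error along the set of maximizers. The dual iterate therefore moves by $\eta^2$ per step, and by a constant distance within one memory length. Each move adds noise of order $\eta^2$ to the estimator, which is as large as the noise from the fresh sample. We turn this count into a limit theorem.

Existing distributional results do not cover this regime. Gaussian limits are known for momentum methods near isolated minimizers (Barakat et al., 2021), for saddle-point estimation (Roy and Ma, 2023), and for recursive variance reduction under strong convexity (Li, Mou, Wainwright and Jordan, 2022). For averaged SGD they persist in the directions normal to a manifold of minimizers (Dereich and Kassing, 2023). Multiplicative noise is known to give SGD heavy tails at a *constant* step size (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). Our tails come from the same mechanism, but their exponent stays finite as the step size tends to zero.

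The motion of SGD along a manifold of minimizers was described by Li, Wang and Arora (2022), and extended to heavy-ball momentum by Cowsik et al. (2022) and Wang et al. (2023). In those limits the position alone is Markov, whereas in ours the estimator error remains part of the state. Our limit resembles the self-propelled particles of Fily et al. (2016). Using a moment closure, they predicted a density proportional to Gauss curvature, and Theorem 4 proves an analogue for MSGDA.

**Table 1.** Distributional results for stochastic gradient methods.

| Algorithm | Reference | Solution set | Step size | Error law |
|---|---|---|---|---|
| Momentum methods | Barakat et al. (2021) | isolated | vanishing | Gaussian |
| Averaged SGD | Dereich and Kassing (2023) | manifold | vanishing | Gaussian in normal directions |
| SGD | Gürbüzbalaban et al. (2021) | isolated | constant | polynomial tails |
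| MSGDA | Theorem 2(a) | unique dual maximizer | vanishing | Gaussian |
| MSGDA | Theorems 2(b), 3 | nonunique dual maximizer | vanishing | **non-Gaussian, sharp worst-case exponent** |

Our contributions are the following.

(i) We derive a diffusion limit for the dual iterate and the estimator error, and express the primal iterate through them (Theorem 1).

(ii) We show that, under nondegenerate noise, the central limit theorem fails whenever the dual maximizer is not unique (Theorem 2). The worst-case tail exponent is $1+2c_1/(\lambda L_f)^2$, where $c_1$ is the dual momentum constant, $\lambda$ the dual step size and $L_f$ the smoothness constant (Theorem 3 and Proposition 1).

(iii) We identify the law by which MSGDA selects a maximizer from a compact convex solution set (Theorem 4).

### Notations

We write $z=(x,y)$, and superscripts $x,y$ denote the blocks of a vector in $\mathbb R^{d+p}$. Let $F(x)=\max_yf(x,y)$, $\Psi=F+\psi$ and $\mathcal Y(x)=\arg\max_yf(x,y)$. The gradient noise is $\zeta(z;\xi)=\nabla f(z;\xi)-\nabla f(z)$, and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. The pseudoinverse of $H$ is $H^+$. The letter $K$ denotes a finite constant that does not depend on time and may change between lines.

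## 2 Methods

We study MSGDA without modification. Let $\mathcal P^\gamma_\psi$ be the proximal map of $\gamma\psi$.

**Algorithm 1 (MSGDA; Huang et al., 2025).** Set $(w_1,v_1)=\nabla f(z_1;\xi_1)$. For $t=1,2,\dots$:

1. Set $\delta_t=\big(\mathcal P^\gamma_\psi(x_t-\gamma w_t)-x_t,\ \lambda v_t\big)$ and $z_{t+1}=z_t+\eta_t\delta_t$.
2. Draw $\xi_{t+1}$.
3. Set $v_{t+1}=\nabla_yf(z_{t+1};\xi_{t+1})+(1-c_1\eta_t^2)[v_t-\nabla_yf(z_t;\xi_{t+1})]$.
4. Set $w_{t+1}=\nabla_xf(z_{t+1};\xi_{t+1})+(1-c_2\eta_t^2)[w_t-\nabla_xf(z_t;\xi_{t+1})]$.

The schedule is $\eta_t=k(m+t)^{-1/3}$, so that $\eta_t/\eta_{t+1}=1+O(\eta_t^3)$. Define the estimator error, its rescaling, and a slow clock by

$$e_t=(w_t,v_t)-\nabla f(z_t),\qquad u_t=e_t/\eta_t,\qquad s_t=\sum_{j<t}\eta_j^2 .$$

With $C=\mathrm{diag}(c_2I_d,c_1I_p)$, lines 3 and 4 become

$$\begin{aligned}e_{t+1}&=(I-\eta_t^2C)e_t+\eta_t^2\,\Xi_{t+1},\\ \Xi_{t+1}&=C\zeta(z_t;\xi_{t+1})+\eta_t^{-2}\big[\zeta(z_{t+1};\xi_{t+1})-\zeta(z_t;\xi_{t+1})\big].\end{aligned}\tag{2}$$

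Since $z_{t+1}$ is $\mathcal F_t$-measurable, $\mathbb E[\Xi_{t+1}|\mathcal F_t]=0$.

## 3 Convergence Analysis

This section states the assumptions and results. The proofs are in the Appendix.

**Assumption 1.** For all $x,y$, the set $\mathcal Y(x)$ is nonempty and $\|\nabla_yf(x,y)\|^2\ge2\mu(F(x)-f(x,y))$, where $\mu>0$.

**Assumption 2.** Each $\nabla f(\cdot;\xi)$ is $L_f$-Lipschitz, and $\kappa=L_f/\mu\ge1$.

**Assumption 3.** The samples are i.i.d., $\mathbb E\zeta(z;\xi)=0$, $\mathbb E\|\zeta(z;\xi)\|^2\le\sigma^2$, and $\sup_z\mathbb E\|\zeta(z;\xi)\|^3<\infty$.

**Assumption 4.** The function $\psi:\mathbb R^d\to\mathbb R$ is convex, and $0\in\nabla F(x^*)+\partial\psi(x^*)$. The function $F$ is $\mu_F$-strongly convex on an open convex set $\mathcal X\ni x^*$. The event $\Omega^*=\{x_t\in\mathcal X\text{ for all large }t\}$ has positive probability.

**Assumption 5.** Each $f(\cdot;\xi)$ has an $M$-Lipschitz Hessian.

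Apart from the third moment, Assumptions 1–3 are those of Huang et al. (2025). Assumption 4 is the usual setting of a conditional limit theorem, and $F$ may be nonconvex outside $\mathcal X$. We write $\mathbb P^*=\mathbb P(\cdot\,|\,\Omega^*)$ and $\mathcal Y=\mathcal Y(x^*)$. We let $\bar y_t$ be a measurably chosen nearest point of $\mathcal Y$ to $y_t$.

Throughout, the parameters satisfy

$$0<\gamma\le\frac{\lambda}{9\kappa^2},\qquad c_1>\frac{\lambda^2L_f^2}{2},\qquad c_2>\gamma\lambda L_f^2.\tag{3}$$

Every choice allowed by Theorem 1 of Huang et al. (2025) satisfies (3).

Following Yang et al. (2020), we combine the primal gap and the dual gap in one potential:

$$\mathcal E(z)=\Psi(x)-\Psi(x^*)+F(x)-f(x,y).$$

**Lemma 1.** *Let $f,\psi,x^*,\mathcal X$ be as in Assumptions 1, 2 and 4, and fix $\theta\in(0,1)$. There are $a,\bar\eta,K>0$, depending only on $\theta,L_f,\mu,\mu_F,\gamma,\lambda$, with the following property. Take any $z$ with $x\in\mathcal X$ and any $e$. Put $(w,v)=\nabla f(z)+e$ and $\delta=(\mathcal P^\gamma_\psi(x-\gamma w)-x,\lambda v)$. Then*

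$$\|x-x^*\|^2+\|\nabla_yf(z)\|^2+\mathrm{dist}(y,\mathcal Y)^2\le K\mathcal E(z),\qquad\|\delta\|^2\le K(\mathcal E(z)+\|e\|^2),\tag{4}$$

*and for $0<\eta\le\bar\eta$,*

$$\mathcal E(z+\eta\delta)\le(1-a\eta)\mathcal E(z)-\frac{1-\theta}{2\lambda}\eta\|\delta\|^2+\eta(\gamma+\theta)\|e^x\|^2+\eta\Big(\frac\lambda2+\theta\Big)\|e^y\|^2.\tag{5}$$

**Lemma 2.** *Under Assumptions 1–4, let $V_t=(\|e_t\|^2+\mathcal E(z_t))/\eta_t^2$. For large $n$, let $A_t=\{x_j\in\mathcal X\text{ for }n\le j\le t\}$. Then, on $A_n$,*

$$\sup_{t\ge n}\mathbb E[V_t1_{A_t}|\mathcal F_n]\le K(1+V_n).$$

*In particular, $V_t$ is bounded in $\mathbb P^*$-probability.*

### 3.1 Limit Dynamics of MSGDA

For $y\in\mathcal Y$, let $H(y)=-\nabla^2_{yy}f(x^*,y)$ and $J(y)=\nabla^2_{xy}f(x^*,y)\in\mathbb R^{d\times p}$. Let $P(y)$ be the orthogonal projector onto $\ker H(y)$. This kernel is the tangent space of $\mathcal Y$ (Rebjock and Boumal, 2025). We prove directly the facts that we need.

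**Lemma 3.** *Under Assumptions 1–5 the following hold.*

*(a) For $y\in\mathcal Y$, the nonzero eigenvalues of $H$ are at least $\mu$, and $JP=0$. The Hessian $Q=\nabla^2F(x^*)$ exists and equals $\nabla^2_{xx}f(x^*,y)+JH^+J^T$.*

*(b) $P$ extends to a Lipschitz map on $\mathbb R^p$ with $\|P\|\le1$.*

*(c) If $\mathcal Y$ is a single point, then $P=0$ there. Otherwise $P(y)\ne0$ for every $y\in\mathcal Y$. If $\mathcal Y$ is affine, then $P$ is constant on $\mathcal Y$.*

Define

$$\Xi(y,u;\xi)=C\zeta(x^*,y;\xi)+\lambda\nabla_y\zeta(x^*,y;\xi)P(y)u^y,\qquad\Gamma(y,u)=\mathbb E[\Xi\,\Xi^T].$$

With $B$ a standard Brownian motion, the limit process is

$$dY=\lambda P(Y)U^y\,ds,\qquad dU=-CU\,ds+\Gamma(Y,U)^{1/2}dB.\tag{6}$$

The primal iterate is described by the map

$$X(b)=\arg\min_x\Big\{\langle\nabla F(x^*)+b,x\rangle+\tfrac12(x-x^*)^TQ(x-x^*)+\psi(x)\Big\},$$

which is $\mu_F^{-1}$-Lipschitz and satisfies $X(0)=x^*$.

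**Theorem 1.** *Under Assumptions 1–5, equation (6) has a unique global solution, and $Y$ stays in $\mathcal Y$ if it starts there. Let $(y^n,u^n)$ be the piecewise linear path that equals $(y_t,u_t)$ at time $s_t-s_n$. For every $S>0$, consider the following two laws on $C[0,S]$:*

- *the conditional law of $(y^n,u^n)$ given $\mathcal F_n$;*
- *the law of (6) started at $(\bar y_n,u_n)$.*

*Their bounded-Lipschitz distance tends to zero in $\mathbb P^*$-probability. Moreover,*

$$x_t=X(\eta_tb_t)+o_{\mathbb P^*}(\eta_t),\qquad b_t=u_t^x+J(\bar y_t)H(\bar y_t)^+u_t^y.\tag{7}$$

**Remark 1.** The nonzero eigenvalues of $H$ do not appear in (6). For a given noise, the dual motion depends only on the shape of $\mathcal Y$. On the same clock, SGD has a drift that depends on the sharpness of the optimum (Li, Wang and Arora, 2022).

### 3.2 Limit Law of the Primal Variable

We call the noise *nondegenerate* if, for some $\varsigma>0$,

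$$\Gamma(y,u)\succeq\varsigma^2\big(1+\|P(y)u^y\|^2\big)I\qquad\text{for all }y\in\mathcal Y,\ u\in\mathbb R^{d+p}.\tag{8}$$

Any noise becomes nondegenerate after an arbitrarily small perturbation. It suffices to add $\varepsilon\cos(\langle\omega,z\rangle+\theta)$ to $f(z;\xi)$, with an independent uniform unit vector $\omega$ and an independent uniform phase $\theta$.

We call a unit vector $\vartheta$ a *free direction* if $\langle\vartheta,g\rangle$ takes a single value over all $g\in\partial\psi(x)$ and all $x$ near $x^*$. A free direction exists when $\psi=0$, and for an $\ell_1$ penalty when $x^*\ne0$.

**Theorem 2.** *Let Assumptions 1–5 hold.*

*(a) Suppose $\mathcal Y=\{y^*\}$, and let $\Sigma=\mathrm{Cov}\,\zeta(x^*,y^*;\xi)$. Under $\mathbb P^*$, $u_t$ converges in law to $N(0,\Sigma_\infty)$, where $C\Sigma_\infty+\Sigma_\infty C=C\Sigma C$. If $\psi=0$, then $(x_t-x^*)/\eta_t$ has a Gaussian limit.*

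*(b) Suppose that $\mathcal Y$ has more than one point, the noise is nondegenerate, and a free direction exists. Then there is $K$ such that, for all $R\ge2$,*

$$\liminf_{t\to\infty}\mathbb P^*\big(\|x_t-x^*\|\ge R\eta_t\big)\ge\begin{cases}e^{-KR}&\text{in general},\\ R^{-K}&\text{if }\mathcal Y\text{ is affine}.\end{cases}$$

*In particular, no subsequential limit of $(x_t-x^*)/\eta_t$ is Gaussian.*

The next result shows how heavy the tails can be. Put

$$\nu^*=1+\frac{2c_1}{\lambda^2L_f^2}.$$

By (3), $\nu^*>2$.

**Theorem 3.** *Under Assumptions 1–5, for every $r\in[2,\nu^*)$ there is $K_r$ such that*

$$\limsup_{t\to\infty}\mathbb P^*\big(\|x_t-x^*\|\ge R\eta_t\big)\le K_rR^{-r}\qquad\text{for all }R>0 .$$

**Remark 2.** In the affine case of Theorem 2(b), a bound $\|x_t-x^*\|\le R(\alpha)t^{-1/3}$ that holds with confidence $1-\alpha$ for each large $t$ needs $R(\alpha)$ polynomial in $1/\alpha$. With a unique maximizer, $R(\alpha)=O(\sqrt{\log(1/\alpha)})$ suffices. Raising $c_1$ improves the guaranteed exponent, and the conservative parameters of Huang et al. (2025) give $\nu^*>65$. No fixed $c_1$ restores a Gaussian limit.

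### 3.3 Limit Law of the Dual Variable

We now drop Assumption 5, so that $\mathcal Y$ may have a boundary and corners. A *vertex* of a convex set is a point whose normal cone has nonempty interior.

**Theorem 4.** *Let Assumptions 1–4 hold. Suppose that each $f(x,\cdot)$ is concave and that $\mathcal Y$ is bounded. Suppose also that $\zeta^y$ does not depend on $z$ and has covariance $\sigma_y^2I$ with $\sigma_y>0$. Under $\mathbb P^*$, $y_t$ converges in law to a distribution $\pi$ on $\mathcal Y$ that depends only on $\mathcal Y$, $c_1$ and $\lambda\sigma_y$. Furthermore:*

*(a) Every vertex of $\mathcal Y$ is an atom of $\pi$.*

*(b) As $\sigma_y\to\infty$, $\pi$ converges to the law of $\arg\max_{y\in\mathcal Y}\langle g,y\rangle$ with $g\sim N(0,I)$. This law is the normalized Gauss curvature measure of $\mathcal Y$.*

## 4 Examples

### 4.1 A Polyak-Lojasiewicz Game with a Student Limit

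Let $d=1$, $p=2$ and $\psi=0$. Take a smooth nonconstant $1$-periodic function $\phi$, let $\xi$ be uniform on $[0,1]$, and set

$$f(x,y;\xi)=\frac\varepsilon2x^2-\frac\mu2y_1^2+\phi(\varepsilon x+y_2+\xi).\tag{9}$$

The mean objective is quadratic with $x^*=0$, and the noise is bounded. Put $\sigma_1^2=\int_0^1(\phi')^2$ and $\sigma_2^2=\int_0^1(\phi'')^2$.

**Proposition 1.** *Let $c_1=c_2=c$, $\varepsilon>0$ and $\varepsilon+(1+\varepsilon^2)\|\phi''\|_\infty\le L_f$. Then (9) satisfies Assumptions 1–5 with $\mathcal X=\mathbb R$. From every initial point,*

$$\frac{x_t}{\eta_t}\ \Longrightarrow\ \frac{c\,\sigma_1}{\lambda\sigma_2\sqrt\nu}\,\mathsf t_\nu,\qquad\nu=1+\frac{2c}{\lambda^2\sigma_2^2},$$

*where $\mathsf t_\nu$ has Student's distribution with $\nu$ degrees of freedom. Every $\nu>\nu^*$ occurs for some $\phi$ and $\varepsilon$. Hence the exponent $\nu^*$ in Theorem 3 cannot be increased.*

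The choice $c_1=c_2$ is the one made in the PL-game experiments of Huang et al. (2025).

### 4.2 A Polytope of Maximizers

Let $\mathcal Y$ be a full-dimensional polytope, and let $f(x,y)=\frac12\|x\|^2-\frac12\mathrm{dist}(y,\mathcal Y)^2$ with additive isotropic Gaussian gradient noise. The Langevin model of plain stochastic ascent has a Gibbs law that becomes uniform on $\mathcal Y$ as the step size vanishes. By Theorem 4, the limit law of MSGDA instead gives positive mass to each vertex. For large noise it concentrates near the vertices, with weights given by their external angles.

## 5 Conclusion

PL and strong concavity give MSGDA the same rate, but they can give it different limit laws. The cause is the motion of the dual iterate among the maximizers, which variance reduction converts into multiplicative noise. Our results are asymptotic, with $t\to\infty$ taken before $R\to\infty$. They do not cover the adaptive variant AdaMSGDA.

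## References

- Araki, H. and Yamagami, S. (1981). An inequality for Hilbert-Schmidt norm. *Comm. Math. Phys.* 81.
- Barakat, A., Bianchi, P., Hachem, W. and Schechtman, S. (2021). Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. arXiv:2012.04002.
- Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland.
- Cowsik, A., Can, T. and Glorioso, P. (2022). Flatter, faster: scaling momentum for optimal speedup of SGD. arXiv:2210.16400.
- Cutkosky, A. and Orabona, F. (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- Dereich, S. and Kassing, S. (2023). Central limit theorems for stochastic gradient descent with averaging for stable manifolds. *Electron. J. Probab.* 28.
- Ethier, S. and Kurtz, T. (1986). *Markov Processes: Characterization and Convergence.* Wiley.
- Fily, Y., Baskaran, A. and Hagan, M. (2016). Active particles on curved surfaces. arXiv:1601.00324.
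- Forman, J. and Sørensen, M. (2008). The Pearson diffusions: a class of statistically tractable diffusion processes. *Scand. J. Statist.* 35.
- Gürbüzbalaban, M., Şimşekli, U. and Zhu, L. (2021). The heavy-tail phenomenon in SGD. *ICML*.
- Hodgkinson, L. and Mahoney, M. (2021). Multiplicative noise and heavy tails in stochastic optimization. *ICML*.
- Huang, F., Xuan, C., Wang, X., Zhang, S. and Chen, S. (2025). Enhanced adaptive gradient algorithms for nonconvex-PL minimax optimization. *AISTATS*; arXiv:2303.03984.
- Jiang, W., Wang, Y., Yang, W., Yan, R., Zhang, L. and Li, Z. (2026). Convergence analysis of STORM under different geometries. arXiv:2610.01599.
- Karimi, H., Nutini, J. and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*.
- Li, C. J., Mou, W., Wainwright, M. and Jordan, M. (2022). ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*.
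- Li, Y. and Huang, N. (2026). Adaptive variance-reduced stochastic gradient descent ascent algorithm for nonconvex-PL minimax optimization. arXiv:2612.34249.
- Li, Z., Wang, T. and Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- Nouiehed, M., Sanjabi, M., Huang, T., Lee, J. and Razaviyayn, M. (2019). Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*.
- Rebjock, Q. and Boumal, N. (2025). Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Math. Program.*
- Roy, A. and Ma, Y.-A. (2023). A central limit theorem for algorithmic estimator of saddle point. arXiv:2306.06305.
- Wang, R., Malladi, S., Wang, T., Lyu, K. and Li, Z. (2023). The marginal value of momentum for small learning rate SGD. arXiv:2307.15196.
- Yang, J., Kiyavash, N. and He, N. (2020). Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*.

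## A Appendix

We begin with two known results.

**Lemma 4** (Karimi et al., 2016; Nouiehed et al., 2019). *Let $f$ be $L_f$-smooth and satisfy Assumption 1. With $h=\nabla_yf(x,y)$,*

$$\mu^2\,\mathrm{dist}(y,\mathcal Y(x))^2\le2\mu\big(F(x)-f(x,y)\big)\le\|h\|^2\le2L_f\big(F(x)-f(x,y)\big).$$

*Moreover, $\nabla F(x)=\nabla_xf(x,y')$ for every $y'\in\mathcal Y(x)$.*

It follows that $\|\nabla_xf(x,y)-\nabla F(x)\|\le\kappa\|h\|$ and that $\mathcal Y(\cdot)$ is $\kappa$-Lipschitz in Hausdorff distance. Hence $F$ is $L$-smooth with $L=L_f(1+\kappa)$.

**Lemma 5** (Ethier and Kurtz, 1986, Theorem 7.4.1, in discrete form). *Consider a well-posed, nonexplosive diffusion with continuous drift $\beta$ and continuous covariance $\Gamma$. Let $Z^n$ be adapted step processes on deterministic grids of vanishing mesh, with convergent deterministic initial points. Suppose that on each bounded time interval, up to the exit from each ball:*

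- *the conditional means and covariances of single increments tend to zero uniformly, and the largest increment tends to zero in $L^2$;*
- *the partial sums of these means and covariances differ from $\int\beta(Z^n)ds$ and $\int\Gamma(Z^n)ds$ by $o_{\mathbb P}(1)$, uniformly in time.*

*Then $Z^n$ and its linear interpolation converge in law to the diffusion.*

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Put $h=\nabla_yf(z)$ and $r=\nabla_xf(z)-\nabla F(x)$, so that $\|r\|\le\kappa\|h\|$. The first bound in (4) follows from Lemma 4 and $\Psi(x)-\Psi(x^*)\ge\frac{\mu_F}2\|x-x^*\|^2$. The second follows from the first, because $\mathcal P^\gamma_\psi$ is nonexpansive and $x^*=\mathcal P^\gamma_\psi(x^*-\gamma\nabla F(x^*))$.

Let $D=\psi(x)-\psi(x+\delta^x)-\langle w,\delta^x\rangle$. We have $-(w+\delta^x/\gamma)\in\partial\psi(x+\delta^x)$. Testing this subgradient at $x$ and at $x^*$ gives

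$$D\ge\|\delta^x\|^2/\gamma,\qquad\psi(x^*)\ge\psi(x)-D-\langle w+\delta^x/\gamma,x^*-x\rangle .$$

Adding the strong convexity inequality for $F$ to the second bound yields

$$\Psi(x)-\Psi(x^*)\le D+\frac{\|e^x+r+\delta^x/\gamma\|^2}{2\mu_F}.$$

Together with Assumption 1, this shows

$$\mathcal E(z)\le K(D+\|h\|^2+\|e\|^2).\tag{10}$$

The smooth part $2F-f$ of $\mathcal E$ has gradient $(w-e^x-2r,-h)$. By smoothness and the convexity of $\psi$, for $\eta\le1$,

$$\mathcal E(z+\eta\delta)-\mathcal E(z)\le\eta\big[-D-\langle e^x+2r,\delta^x\rangle-\lambda\langle h,v\rangle\big]+K\eta^2\|\delta\|^2 .$$

Young's inequality and (3) give

$$|\langle e^x+2r,\delta^x\rangle|\le\frac D2+\gamma\|e^x\|^2+\frac{4\lambda}9\|h\|^2.$$

Also $2\langle h,v\rangle=\|h\|^2+\|v\|^2-\|e^y\|^2$. The bracket is therefore at most

$$-\frac D2-\frac{\|\delta^y\|^2}{2\lambda}-\frac\lambda{18}\|h\|^2+\gamma\|e^x\|^2+\frac\lambda2\|e^y\|^2 .$$

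By (10), we can choose $a>0$ with $a\mathcal E\le\frac\theta4D+\frac\lambda{18}\|h\|^2+\theta\|e\|^2$. Choose $\bar\eta\le\min(1,1/a)$ with $K\bar\eta\le\theta/(4\lambda)$. Since $D\ge\|\delta^x\|^2/\lambda$, inequality (5) follows. ∎

**Proof of Lemma 2.** A variance is at most the corresponding second moment. Hence (2) gives

$$\mathbb E[\|\Xi_{t+1}\|^2|\mathcal F_t]^{1/2}\le\|C\|\sigma+L_f\|\delta_t\|/\eta_t,$$

and so

$$\mathbb E[\|e_{t+1}\|^2|\mathcal F_t]\le\|(I-\eta_t^2C)e_t\|^2+(1+\theta)L_f^2\eta_t^2\|\delta_t\|^2+K\eta_t^4 .$$

Let $\Lambda=2\lambda L_f^2\frac{1+\theta}{1-\theta}$ and $W_t=(\|e_t\|^2+\Lambda\eta_t\mathcal E(z_t))1_{A_t}\ge0$. Add $\Lambda\eta_t$ times (5) to the last display. The terms in $\|\delta_t\|^2$ cancel. Up to $O(\eta_t^2)$, the coefficients of $\eta_t^2\|e_t^x\|^2$ and $\eta_t^2\|e_t^y\|^2$ are

$$-2c_2+\Lambda(\gamma+\theta)\qquad\text{and}\qquad-2c_1+\Lambda(\lambda/2+\theta).$$

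By (3), both are negative for small $\theta$. We have $A_{t+1}\in\mathcal F_t$, $A_{t+1}\subset A_t$ and $\eta_{t+1}\le\eta_t$. Thus, for some $a'>0$ and all large $t$,

$$\mathbb E[W_{t+1}|\mathcal F_t]\le(1-a'\eta_t^2)W_t+K\eta_t^4.\tag{11}$$

Since $\eta_t^2/\eta_{t+1}^2=1+O(\eta_t^3)$, induction gives $\mathbb E[W_t|\mathcal F_n]\le K(1+V_n)\eta_t^2$. Inserting this bound on the error into (5), a second induction gives the same bound for $\mathcal E(z_t)1_{A_t}$. The last claim holds because $\Omega^*$ is the increasing union over $n$ of the events $\bigcap_tA_t$. ∎

This proof also gives a sufficient condition for $\mathbb P(\Omega^*)>0$. By (11), $W_t+K\sum_{j\ge t}\eta_j^4$ is a nonnegative supermartingale. Suppose that $n$ is large, $x_n\in\mathcal X$, and $\|e_n\|^2+\mathcal E(z_n)$ is small. The maximal inequality then keeps $\|e_t\|1_{A_t}$ small for all $t$ with high conditional probability. On that event, (4) and (5) keep $x_t$ in $\mathcal X$.

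**Proof of Lemma 3.** (a) Expand the PL inequality along an eigenvector of $H$ with eigenvalue $\varrho>0$. This gives $\varrho^2\ge\mu\varrho$.

Now take $(\Delta x,\Delta y)$ with $H\Delta y=J^T\Delta x$. At the point $(x^*,y)+\epsilon(\Delta x,\Delta y)$ we have $\nabla_yf=O(\epsilon^2)$. Lemma 4 then gives

$$\nabla F(x^*+\epsilon\Delta x)=\nabla F(x^*)+\epsilon\big(\nabla^2_{xx}f\,\Delta x+J\Delta y\big)+O(\epsilon^2),$$

uniformly over bounded directions. Taking $\Delta x=0$ shows that $JP=0$. We may therefore take $\Delta y=H^+J^T\Delta x$ for any $\Delta x$, which gives the formula for $Q$.

(b) Put $P(y)=\chi(-\nabla^2_{yy}f(x^*,y))$, where $\chi:\mathbb R\to[0,1]$ is smooth, is supported in $(-\mu,\mu)$, and has $\chi(0)=1$.

(c) Suppose $\mathcal Y$ is affine, possibly a point. Then $H$ vanishes on its direction space. By the quadratic growth in Lemma 4, $H$ is positive definite on the orthogonal complement. This proves the first and last claims.

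By the PL inequality, the gradient ascent flow of $f(x^*,\cdot)$ has exponentially decaying speed, locally uniformly in the starting point. Its limit map is a continuous retraction of $\mathbb R^p$ onto $\mathcal Y$, so $\mathcal Y$ is connected. If $P(y)=0$, then $y$ is isolated in $\mathcal Y$, and hence $\mathcal Y=\{y\}$. ∎

### A.2 Proof of Theorem 1

**Step 1: the limit equation.** The map $(y,u)\mapsto\Xi(y,u;\cdot)\in L^2$ is Lipschitz on each set $\{\|u\|\le R\}$. The inequality $\||A|-|B|\|_{HS}\le\sqrt2\|A-B\|_{HS}$ of Araki and Yamagami (1981) shows that $\Gamma^{1/2}$ is Lipschitz on the same sets. Also,

$$\sqrt{\operatorname{tr}\Gamma(y,u)}\le\|C\|\sigma+\lambda L_f\|u^y\|.\tag{12}$$

The coefficients of (6) are thus locally Lipschitz with linear growth, so (6) is well posed.

**Step 2: localization.** By Lemma 2 and the Markov property, we may start the algorithm at time $n$ from a deterministic state with $x_n\in\mathcal X$ and $V_n\le K_0$. We must prove convergence uniformly over such states.

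Fix $R$, write $\eta=\eta_n$, and let $\tau$ be the first $t\ge n$ with $\|u_t\|>R$ or $s_t-s_n>S+1$. On this window $t-n=O(n^{2/3})$, so $\eta_t/\eta\to1$ uniformly. Constants may now depend on $K_0$, $R$ and $S$. For large $n$, induction with (4) and (5) gives the pathwise bounds

$$x_t\in\mathcal X,\qquad\mathcal E(z_t)\le K\eta^2,\qquad\|x_t-x^*\|+\|y_t-\bar y_t\|+\|\delta_t\|\le K\eta\qquad(n\le t<\tau).\tag{13}$$

**Step 3: the velocity.** Define

$$\epsilon_t=\big\|\delta_t/\eta_t-(0,\lambda P(y_t)u_t^y)\big\|+\|x_t-X(\eta_tb_t)\|/\eta_t,\qquad\ell=\lceil\eta^{-6/5}\rceil .$$

We claim that

$$\mathbb E[\epsilon_t^21_{t<\tau}]\le K\eta^{4/5}\qquad\text{for }t\ge n+\ell.\tag{14}$$

Fix such a $t$ and a sample path with $t<\tau$. Put $\bar z=(x^*,\bar y_t)$ and $\Pi=\mathrm{diag}(I,I-P(\bar y_t))$. Consider the quadratic model

$$\hat f(z)=\langle\nabla f(\bar z)+\Pi e_t,z-\bar z\rangle+\tfrac12(z-\bar z)^T\nabla^2f(\bar z)(z-\bar z).$$

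By Lemma 3(a), $\hat f$ is invariant under translations in $\ker\Pi$. It is $L_f$-smooth and $\mu$-PL in $y$. Its value function has gradient $\nabla F(x^*)+\eta_tb_t+Q(x-x^*)$. Lemma 1 therefore applies to $\hat f$ with the same constants, with $\mathcal X=\mathbb R^d$, and with primal solution $X(\eta_tb_t)$. Let $\hat{\mathcal E}$ be the corresponding potential.

For $t-\ell\le j\le t$, (13) gives $\|z_j-\bar z\|\le K(\eta+\ell\eta^2)\le K\eta^{4/5}$. Regard $\Pi(w_j,v_j)$ as an estimator of $\nabla\hat f(z_j)$. By Taylor's formula, its error is at most

$$\omega_t:=\max_{t-\ell\le j\le t}\|e_j-e_t\|+K\eta^{8/5}.$$

This estimator produces the direction $\Pi\delta_j$. By invariance, $\hat{\mathcal E}(z_j+\eta_j\Pi\delta_j)=\hat{\mathcal E}(z_{j+1})$. Since $\hat{\mathcal E}(z_{t-\ell})\le K$, iterating (5) gives

$$\hat{\mathcal E}(z_t)\le Ke^{-a\ell\eta/2}+K\omega_t^2\le K\omega_t^2 .$$

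By (4), $\|x_t-X(\eta_tb_t)\|+\|\Pi\delta_t\|\le K\omega_t$.

For the remaining component of $\delta_t$, Lemma 3(a) gives $P(\bar y_t)\nabla_yf(z_t)=O(\|z_t-\bar z\|^2)=O(\eta^2)$. Hence $P(\bar y_t)v_t=P(y_t)e_t^y+O(\eta^2)$. Altogether, $\epsilon_t\le K\omega_t/\eta$.

Finally, apply Doob's inequality to (2), stopped at $\tau$:

$$\mathbb E[\omega_t^21_{t<\tau}]\le K\big(\ell^2\eta^6+\ell\eta^4+\eta^{16/5}\big)\le K\eta^{14/5}.$$

This proves (14). We also have $\epsilon_t\le K$ before $\tau$, and $\ell\eta^2\to0$. Therefore $\mathbb E\sum_{n\le t<\tau}\eta_t^2\epsilon_t\to0$.

**Step 4: the increments.** For $t<\tau$, Assumption 5 and (13) give

$$\|\Xi_{t+1}-\Xi(y_t,u_t;\xi_{t+1})\|\le K(\epsilon_t+\eta).$$

Consequently,

$$\begin{aligned}y_{t+1}-y_t&=\eta_t^2\big[\lambda P(y_t)u_t^y+O(\epsilon_t)\big],\\ \mathbb E[u_{t+1}-u_t|\mathcal F_t]&=\eta_t^2\big[-Cu_t+O(\eta)\big],\\ \mathrm{Cov}(u_{t+1}|\mathcal F_t)&=\eta_t^2\big[\Gamma(y_t,u_t)+O(\epsilon_t+\eta)\big].\end{aligned}$$

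Assumption 3 gives $\mathbb E\sum_{n\le t<\tau}\|u_{t+1}-u_t\|^3\le K\eta$, so the largest increment tends to zero in $L^2$.

**Step 5: uniform convergence.** Take any sequence of admissible starting states with $n\to\infty$, and translate the dual coordinate by $\bar y_n$. By Step 1 and the Arzelà-Ascoli theorem, there is a subsequence along which $u_n$ converges and the translated coefficients $P$ and $\Gamma^{1/2}$ converge locally uniformly. The limiting coefficients obey the same Lipschitz and growth bounds, so they define a well-posed diffusion.

By Step 4 and Lemma 5, the translated algorithm converges to this diffusion. So do the translated solutions of (6), by continuous dependence on coefficients and initial data. The bounded-Lipschitz distance thus tends to zero along the subsequence. As the sequence was arbitrary, the convergence is uniform.

In particular, the probability that $\|u_t\|$ exceeds $R$ within the window is small for large $R$ and $n$, uniformly over starting states. Given $t$, choose $n$ with $s_t-s_n\in[1,2]$. Then (14) yields (7).

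To see that $Y$ stays in $\mathcal Y$, start the algorithm at $(x^*,y)$ with $y\in\mathcal Y$ and $e_n=\eta_nu$, and pass to the limit in (13). ∎

**A consequence.** Let $\varphi$ be bounded and Lipschitz, fix $S>0$, and let $n=n(t)$ be the largest index with $s_t-s_n\ge S$. Then

$$\mathbb E^*\varphi(u_t)-\mathbb E^*\big[\mathbb E_{\bar y_n,u_n}\varphi(U(S))\big]\longrightarrow0,\tag{15}$$

where $\mathbb E_{y,u}$ refers to (6) started at $(y,u)$. Indeed, $\mathbb P(\Omega^*|\mathcal F_n)\to1_{\Omega^*}$ in $L^1$, so $\varphi(u_t)$ may be replaced by $\mathbb E[\varphi(u_t)|\mathcal F_n]$. Now use Theorem 1, the tightness of $u_n$, and the fact that $s_t-s_n\to S$.

### A.3 Proofs of Theorems 2 and 3 and Proposition 1

**Proof of Theorem 2(a).** Here $P=0$, so $U$ is an Ornstein-Uhlenbeck process with stationary law $N(0,\Sigma_\infty)$. It converges to this law uniformly over bounded initial points. Let $t\to\infty$ and then $S\to\infty$ in (15). If $\psi=0$, then $X(b)=x^*-Q^{-1}b$, and (7) gives the primal limit. ∎

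**Proof of Theorem 2(b).** Subtract the optimality conditions for $X(b)$ and $X(0)$, and pair the result with $\vartheta$. For small $b$ this gives $\langle\vartheta,b\rangle=-\langle\vartheta,Q(X(b)-x^*)\rangle$. Since $\|Q\|\le L$ and $\|JH^+\|\le\kappa$, (7) implies

$$L\|x_t-x^*\|/\eta_t\ge\langle\vartheta,u_t^x\rangle-\kappa\|u_t^y\|-o_{\mathbb P^*}(1).\tag{16}$$

We bound from below the probability that $U$ follows a tube along which the right side becomes large.

*The tube.* Choose $K_0$ with $\liminf_n\mathbb P^*(\|u_n\|\le K_0)\ge\frac12$. Start (6) at $y\in\mathcal Y$ and $\|u\|\le K_0$. By Lemma 3(c), there is a unit vector $T(0)$ in the range of $P(y)$.

The path $s\mapsto P(Y(s))$ is locally Lipschitz. The solution of $\dot T=(\dot PP-P\dot P)T$ is an adapted unit vector in the range of $P(Y(s))$. It satisfies $\|\dot T\|\le K\|U\|$, and $\dot T=0$ if $\mathcal Y$ is affine.

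Let $\rho=\omega=1$ on $[0,1]$. For $s>1$ let $\dot\rho=\omega\rho$, where $\omega=1$ in the affine case and $\omega=\rho$ otherwise. Let $S$ be the deterministic time at which $\rho(S)=R$. Put $\chi(s)=\min(s,1)$ and

$$Z=\frac U\rho-(1-\chi)u-\chi\cdot\big((3+2\kappa)\vartheta,\ T\big).$$

Then $Z(0)=0$. Until $Z$ leaves the ball of radius $\frac12$, we have $\|U\|\le K\rho$, so the drift $\beta$ of $Z$ satisfies $\|\beta\|\le K\omega$.

During this time, the covariance $G=\Gamma/\rho^2$ of $Z$ satisfies $k_0I\preceq G\preceq KI$ for some $k_0>0$. The upper bound follows from (12). For $s\le1$ the lower bound is immediate from (8). For $s\ge1$ it follows from (8) and $\|P(Y)U^y\|\ge\langle T,U^y\rangle\ge\rho/2$. None of these constants depends on $y$, $u$ or $R$.

*The barrier.* Let $g=\frac14-\|Z\|^2$. By Itô's formula, the drift of $g^2$ before the exit is

$$-4g\langle Z,\beta\rangle-2g\operatorname{tr}G+4Z^TGZ\ \ge\ k_0-K\omega g\ \ge\ -K'\omega^2g^2 .$$

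Hence $g^2\exp(K'\int_0^s\omega^2)$, stopped at the exit, is a bounded submartingale on $[0,S]$. Now $g^2$ starts at its maximum $\frac1{16}$ and vanishes at the exit. Therefore

$$\mathbb P_{y,u}(\text{no exit by time }S)\ge\exp\Big(-K'\int_0^S\omega^2ds\Big).$$

The integral equals $1+\log R$ in the affine case, and $R$ otherwise.

*Conclusion.* If there is no exit, then

$$\langle\vartheta,U^x(S)\rangle-\kappa\|U^y(S)\|\ge R\big(3+2\kappa-\tfrac12-\tfrac32\kappa\big)\ge2R.$$

Apply (15) to a Lipschitz cutoff that equals $1$ when this quantity is at least $2R$ and $0$ when it is at most $3R/2$. With (16), we obtain

$$\liminf_t\mathbb P^*\big(L\|x_t-x^*\|\ge R\eta_t\big)\ge\tfrac12\exp\Big(-K'\int_0^S\omega^2ds\Big).$$

Replacing $R$ by $\max(1,L)R$ and enlarging the constant gives both bounds. By the portmanteau theorem, they pass to every subsequential limit, which therefore cannot be Gaussian. ∎

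**Proof of Theorem 3.** Let $\Phi(u)=(1+\|u\|^2)^{r/2}$, and let $\mathcal L$ be the generator of (6). By (12),

$$\mathcal L\Phi\le r(1+\|u\|^2)^{\frac r2-1}\Big[-c_2\|u^x\|^2-c_1\|u^y\|^2+\frac{r-1}2\big(\|C\|\sigma+\lambda L_f\|u^y\|\big)^2\Big].$$

The condition $r<\nu^*$ says that $(r-1)\lambda^2L_f^2<2c_1$. Hence $\mathcal L\Phi\le-a\Phi+K$ for some $a>0$, and

$$\mathbb E_{y,u}\Phi(U(S))\le e^{-aS}\Phi(u)+K/a.$$

Apply (15) to $\min(\Phi,R^r)$ and let $S\to\infty$, using the tightness of $u_n$. This gives $\limsup_t\mathbb P^*(\|u_t\|\ge R)\le(K/a)R^{-r}$. The theorem follows because, by (7),

$$\|x_t-x^*\|/\eta_t\le(1+\kappa)\|u_t\|/\mu_F+o_{\mathbb P^*}(1).\qquad∎$$

**Proof of Proposition 1.** Each sample Hessian has norm at most $\max\{\mu,\varepsilon+(1+\varepsilon^2)\|\phi''\|_\infty\}\le L_f$. The other assumptions are immediate. Here $\mathcal Y=\{0\}\times\mathbb R$, $J=0$ and $Q=\varepsilon$.

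The noise is a multiple of $(\varepsilon,0,1)$, and $C=cI$. So $u_t$ is a multiple of the same vector for all $t$. By (7), $x_t/\eta_t$ equals minus the last coordinate of $u_t$, up to $o_{\mathbb P}(1)$.

Since $\int_0^1\phi'\phi''=0$, the last coordinate $Z$ of $U$ solves the closed equation

$$dZ=-cZ\,ds+\sqrt{c^2\sigma_1^2+\lambda^2\sigma_2^2Z^2}\,dB .$$

This is a Pearson diffusion (Forman and Sørensen, 2008). Its stationary density is proportional to

$$\big(c^2\sigma_1^2+\lambda^2\sigma_2^2z^2\big)^{-1-c/(\lambda\sigma_2)^2},$$

which is the stated symmetric Student law. Its variance is finite because $\nu>2$.

Two solutions driven by the same Brownian motion contract in mean square at rate $2c-\lambda^2\sigma_2^2>0$. Convergence to the stationary law is therefore uniform over bounded initial points, and (15) gives the limit.

Finally, take $\phi''$ to be a scaled and smoothed square wave of mean zero. This realizes any $\sigma_2\in(0,L_f)$ with $\|\phi''\|_\infty<L_f$. A small $\varepsilon$ then satisfies the hypothesis, so every $\nu>\nu^*$ occurs. ∎

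### A.4 Proof of Theorem 4

The set $\mathcal Y$ is compact and convex. Let $\mathcal N$ denote its normal cone, and consider

$$\dot Y\in\lambda U-\mathcal N(Y).\tag{17}$$

We use the following facts (Brézis, 1973). For a locally bounded measurable input $U$, there is a unique absolutely continuous solution from each point of $\mathcal Y$, and $\|\lambda U-\dot Y\|\le\lambda\|U\|$ almost everywhere. Two solutions satisfy

$$\|Y(s)-Y'(s)\|\le\|Y(0)-Y'(0)\|+\lambda\int_0^s\|U-U'\|.\tag{18}$$

By the definition of the normal cone, every $y^\circ\in\mathcal Y$ satisfies

$$\tfrac12\tfrac d{ds}\|Y-y^\circ\|^2\le\lambda\langle U,Y-y^\circ\rangle.\tag{19}$$

**Step 1: the algorithm follows (17).** Let $Y^n$ solve (17) from $\bar y_n$, with input $u_t^y$ on $[s_t-s_n,s_{t+1}-s_n)$. On this interval $\dot y^n=\lambda(u_t^y+h_t/\eta_t)$, where $h_t=\nabla_yf(z_t)$. Therefore

$$\tfrac12\tfrac d{ds}\|y^n-Y^n\|^2=\frac\lambda{\eta_t}\langle h_t,y^n-Y^n\rangle+\langle\lambda u_t^y-\dot Y^n,y^n-Y^n\rangle .$$

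Choose $y'\in\mathcal Y(x_t)$ within $\kappa\|x_t-x^*\|$ of $Y^n$. Concavity gives $\langle h_t,y_t-y'\rangle\le0$. Normality gives $\langle\lambda u_t^y-\dot Y^n,\bar y_t-Y^n\rangle\le0$. When $x_t\in\mathcal X$, (4) then bounds the right side by

$$\frac{\lambda\|h_t\|}{\eta_t}\big(\kappa\|x_t-x^*\|+\eta_t\|\delta_t\|\big)+\lambda\|u_t\|\big(\|y_t-\bar y_t\|+\eta_t\|\delta_t\|\big)\le K\eta_tV_t .$$

Integrating and using Lemma 2, we find that $\sup_{s\le S}\|y^n-Y^n\|\to0$ in $\mathbb P^*$-probability.

**Step 2: the input.** Since $\zeta^y$ does not depend on $z$, (2) makes $u_t^y$ an autonomous, contracting linear recursion. Let $O$ be the stationary solution of $dO=-c_1O\,ds+c_1dB$ on $\mathbb R$. By Lemma 5 and this contraction, the input on the window $[s_t-S,s_t]$ converges in law to $\sigma_yO$ on $[-S,0]$. The same holds conditionally on each fixed $\mathcal F_j$, and therefore under $\mathbb P^*$.

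**Step 3: the initial point is forgotten.** Drive (17) by $\sigma_yO$. Let $\mathcal K_S$ be the set of positions at time $0$ of the solutions started at time $-S$. These compact sets decrease as $S$ grows.

For almost every $g\in\mathbb R^p$, the function $\langle g,\cdot\rangle$ has a unique maximizer $y^g$ on $\mathcal Y$. Fix such a $g$ and $\epsilon>0$. By compactness, there is $\varrho>0$ such that

$$\langle g',y-y^g\rangle\le-\varrho\qquad\text{whenever }\|g'-g\|\le\varrho,\ y\in\mathcal Y,\ \|y-y^g\|\ge\epsilon .$$

Inequality (19) now gives the following statement.

> (∗) If $O$ stays within $\varrho$ of $g$ for a time $\mathrm{diam}(\mathcal Y)^2/(2\lambda\sigma_y\varrho)$, then all solutions end that period within $\epsilon$ of $y^g$.

The event in (∗) has positive probability. By ergodicity, it almost surely occurs during some interval of negative times. By (18), $\mathcal K_S$ therefore shrinks almost surely to a single point $Y_\infty$. Let $\pi$ be its law.

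By (18), both $\mathrm{diam}\,\mathcal K_S$ and the endpoint of the solution from a fixed initial point are continuous functions of the input. Combine Steps 1 and 2, letting $t\to\infty$ and then $S\to\infty$. This shows that $y_t$ converges in law to $\pi$.

**Step 4: properties of $\pi$.** Let $y^\circ$ be a vertex, and choose a ball of centre $g$ and radius $2\varrho$ inside $\mathcal N(y^\circ)$. If $\|O-g\|\le\varrho$, then $\langle O,y-y^\circ\rangle\le-\varrho\|y-y^\circ\|$ for all $y\in\mathcal Y$. By (19), $\|Y-y^\circ\|$ then decreases at rate at least $\lambda\sigma_y\varrho$ until it vanishes. With positive probability, $O$ stays within $\varrho$ of $g$ throughout $[-\mathrm{diam}(\mathcal Y)/(\lambda\sigma_y\varrho),0]$. On this event $Y_\infty=y^\circ$, which proves (a).

For (b), fix the path of $O$ and take $g=O(0)$. By continuity, $O$ stays within $\varrho$ of $g$ on some interval ending at $0$. For large $\sigma_y$, this interval is long enough for (∗) to apply. Hence $Y_\infty\to y^{O(0)}$ almost surely. Since $O(0)$ is a centred isotropic Gaussian vector, this proves (b). ∎
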